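# Beating the Hold-Out in Higher Moments: The Worst-Case Margin of K-fold Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Kalai and Langford proved that, for $2<k<n$ and any nontrivial learner that ignores the order of its examples, the error of the k-fold estimate has strictly smaller $p$th moment than that of a single hold-out of size $n/k$, for every $p\ge2$. They asked how much smaller. The answer was recently found for $p=2$. We treat all real $p>1$. Define the *margin* to be the fraction of the hold-out's $p$th moment that k-fold cross-validation is guaranteed to remove, whatever the learner and the distribution. We show that the margin is

$$\left(\frac{p-1}{p^2}\,e^{-pk/n}\right)^{\Theta(1)},$$

with absolute constants in the exponent. Thus every fixed moment improves by a factor independent of $n$, $k$ and the learning problem. The margin decays polynomially in $p$ up to the fold size, and no choice of folds avoids this decay. We need no stability assumption and no finiteness of the instance space.

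## 1 INTRODUCTION

An error estimate is useful when its *discrepancy*, its distance from the true error, is small. The second moment of the discrepancy is the usual measure of this. Higher moments give more weight to the rare data sets on which the estimate is badly wrong.

The *hold-out procedure* considered here tests one hypothesis on $n/k$ of the $n$ examples, having trained it on the others. The *k-fold procedure* does this for each of $k$ disjoint folds and averages the results. As in Blum, Kalai and Langford [3], we regard the average as an estimate of the true error of the *k-fold hypothesis*, which predicts with one of the $k$ trained hypotheses chosen at random.

The main theorem of [3] is a strict inequality between the $p$th moments of the two discrepancies. It holds for $p\ge2$ and $2<k<n$, on a finite instance space, for learners that are insensitive to example ordering. It leaves open whether the ratio of the two moments can be arbitrarily close to one. For $p=2$, Pintelas [10] and Du, Liu, Li and Guo [5] have computed the exact worst case. Their proofs use an orthogonal decomposition that is specific to the second moment.

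We show that the ratio is bounded away from one for each $p>1$, and we determine how the bound depends on $p$, $k$ and $n$, up to a constant factor in the exponent. A short argument gives a margin of order $p-1$ for $p\le2$ and a margin of $36^{-p}$ for $p\ge2$. Our main argument raises the latter to $(p\,e^{pk/n})^{-C}$. We then construct learners showing that each of the three effects, $p-1$, the power of $p$ and the exponential in $pk/n$, really occurs.

## 2 PRELIMINARY DEFINITIONS

We use the model of [3]. Examples $x_1,\dots,x_n$ are drawn independently from a distribution $\mathcal D$ on a space $X$, and are labelled by a target $f:X\to\{0,1\}$. A hypothesis $h:X\to[0,1]$ has loss $e_h(x)=|h(x)-f(x)|$ and true error $\bar e_h=E_{x\sim\mathcal D}[e_h(x)]$. All functions are assumed measurable. Theorems 1 and 2 hold, with the same proofs, for any real-valued loss with finite $p$th moment.

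Throughout, $n=km$ with $k\ge3$ and $m\ge2$, which is the range $2<k<n$. The hypothesis trained without fold $i$ has true error $\bar e_i$ and has average loss $\hat e_i$ on that fold. The averages of these over the folds are $\bar e_K$ and $\hat e_K$. The *margin* is

$$\gamma_p(k,m)=\inf\left(1-\frac{E|\hat e_K-\bar e_K|^p}{E|\hat e_1-\bar e_1|^p}\right).$$

The infimum is over all learning problems and all order-insensitive learners with $\Pr[\hat e_1\ne\bar e_1]>0$.

We take the learner to be deterministic. This also covers any learner that is run on freshly shuffled data with fresh random bits. To see this, attach two independent uniform tags from $[0,1)$ to each example. Sort a training set by its first tags, and use the sum of its second tags modulo 1 as the seed for the shuffle and the learner. The $k$ seeds are independent and uniform, because they are the image, modulo 1, of the $k$ fold sums under a nonsingular integer matrix.

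Any $m$-element set $F\subseteq\{1,\dots,n\}$ can serve as a fold. Let $h_F$ be trained on the examples outside $F$. For $I\subseteq F$, put

$$D_F^I=\sum_{j\in I}\big(e_{h_F}(x_j)-\bar e_{h_F}\big),\qquad D_F=D_F^F.$$

For the actual folds we write $D_i=m(\hat e_i-\bar e_i)$, and we let $D_K$ be their average. The operator $E_I$ averages over the examples indexed by $I$, with the others fixed. We write $\|Y\|_p=(E|Y|^p)^{1/p}$ and $y_\pm=\max(\pm y,0)$.

Given the examples outside $F$, the terms of $D_F$ are i.i.d. with mean zero. Hence $D_F^I=E_{F\setminus I}D_F$. Also, $D_F$ is $m/|I|$ times the average of $D_F^{I'}$ over all $I'\subseteq F$ of size $|I|$. So for nonempty $I$,

$$\|D_F^I\|_p\le\|D_F\|_p\le\frac m{|I|}\|D_F^I\|_p, \tag{1}$$

and this remains true conditionally on the examples outside $F$.

By order-insensitivity, $(D_F,D_G)$ has the same law for all disjoint $F,G$. Since $D_K$ is the average of $(D_i+D_j)/2$ over $i\neq j$, every disjoint pair satisfies

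$$\|D_K\|_p\le\|(D_F+D_G)/2\|_p. \tag{2}$$

## 3 K-FOLD ANALYSIS

Consider a learner that always returns the same classifier, with a very small true error $\eta$. A test on $s<1/\eta$ examples underestimates the error only when it sees no mistake. Since the estimate is unbiased, its mean absolute discrepancy is $2\eta(1-\eta)^s$. The ratio of this quantity at $s=n$ to its value at $s=m$ tends to one as $\eta\to0$. So the first moment has margin zero. Our first theorem shows that every higher moment has a positive margin.

**Theorem 1** *For all $k\ge3$ and $m\ge2$,*

$$\gamma_p(k,m)\ge\frac{p-1}{2592}\quad(1<p\le2),\qquad\qquad\gamma_p(k,m)\ge36^{-p}\quad(p\ge2).$$

**Proof.** Scale the loss so that $\|D_F\|_p=1$. Fix an $m$-set $G$ and write $H=D_G$. The distance $\Delta=\|D_F-H\|_p$ is the same for every $m$-set $F$ disjoint from $G$. If $J$ contains such an $F$, then $E_JD_F=0$, and so $\|E_JH\|_p\le\Delta$.

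Since $k\ge3$, there are disjoint sets $A,B,C$ outside $G$ with $|A|=\lfloor m/2\rfloor$ and $|B|=|C|=\lceil m/2\rceil$. The identity $D_{A\cup B}=E_AD_{A\cup B}+E_BD_{A\cup B}$ gives

$$\|H-E_AH-E_BH\|_p\le3\Delta.$$

Applying the contraction $E_C$, we get

$$\|E_CH\|_p\le3\Delta+\|E_{A\cup C}H\|_p+\|E_{B\cup C}H\|_p\le5\Delta.$$

Therefore $\|D^A_{A\cup C}\|_p=\|E_CD_{A\cup C}\|_p\le6\Delta$. As $m/|A|\le3$, (1) gives $\Delta\ge1/18$.

For $\|U\|_p=\|V\|_p=1$, the inequalities of Clarkson [4] and of Ball, Carlen and Lieb [1] state, respectively, that

$$\Big\|\frac{U+V}2\Big\|_p^p\le1-\Big\|\frac{U-V}2\Big\|_p^p\quad(p\ge2),$$

$$\Big\|\frac{U+V}2\Big\|_p^2\le1-(p-1)\Big\|\frac{U-V}2\Big\|_p^2\quad(1<p\le2).$$

Apply them to the right side of (2). In the second case, finish with $(1-y)^{p/2}\le1-y/2$ for $0\le y\le1$. ∎

For large $p$ this proof loses a great deal, because it loses a constant factor in the norm and then takes a $p$th power. To do better, we look only at the data sets that account for the $p$th moment. Call

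$$s_F^I=D_F^I/D_F$$

the *share* of $I$ in the fold $F$. The shares of the parts of a fold add up to one. We will show that if the margin is tiny, then the share of $I$ depends very little on which fold contains it. We can then exchange parts of large share for parts of small share and obtain a fold whose shares add up to less than one.

**Theorem 2** *There is an absolute constant $C$ such that, for all $k\ge3$, $m\ge2$ and $p\ge2$, every order-insensitive learner satisfies*

$$E|\hat e_K-\bar e_K|^p\le\Big(1-p^{-C}e^{-Cp/m}\Big)\,E|\hat e_1-\bar e_1|^p.$$

**Proof.** If the right side is zero, use (2). Otherwise scale the loss so that $E|D_F|^p=1$. Put

$$\ell=\ln p+\frac pm,\qquad b=\Big\lceil\frac{m\ln p}p\Big\rceil,\qquad M=\Big\lfloor\frac mb\Big\rfloor,\qquad r=\frac pM.$$

Then $M\ge1$ and $p/\ell-1\le M\le p/\ln p$, so $\ln p\le r\le2\ell$. Theorem 1 gives a margin of at least $36^{-Mr}\ge e^{-8M\ell}$. We may therefore assume that $M$ exceeds a sufficiently large absolute constant, and we use this freely below. In particular, $r\ge2$, $M+1\le p$ and $e^{-r}\le1/M$.

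Fix the absolute constants

$$q=50,\quad\alpha_0=1000(q+1),\quad\alpha_1=\alpha_0+2q+4,\quad\alpha_2=2\alpha_1+8,\quad\alpha_3=4\alpha_2+1006.$$

Let $\delta=e^{-\alpha_1r}$ and $\zeta=e^{-\alpha_3r}$. Since $\zeta^4\ge e^{-8\alpha_3\ell}$, it suffices to derive a contradiction from

$$E|D_K|^p\ge1-\zeta^4. \tag{3}$$

Choose disjoint subsets of $\{1,\dots,n\}$, consisting of $M+q$ *full blocks* of size $b$ and one *short block* of size $m-Mb<b$, which may be empty. They fit because $m+qb\le2m$. A fold is *admissible* if it is the union of the short block and $M$ full blocks. There are at most $M^q$ admissible folds.

*Step 1: all folds weight the data alike.* Let $\psi(y)=\operatorname{sgn}(y)|y|^{p/2}$ and $U_F=\psi(D_F)$. Define a probability measure on data sets by

$$P_F(\mathcal E)=E[\,|D_F|^p\,1_{\mathcal E}]=E[U_F^2\,1_{\mathcal E}].$$

For real $y,z$ we have $|(y+z)/2|^{p/2}\le|\psi(y)+\psi(z)|/2$. For equal signs this follows from convexity of $t\mapsto t^{p/2}$, and for opposite signs from its superadditivity. For disjoint $F,G$, (2) and (3) now give

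$$1-\zeta^4\le\tfrac14E(U_F+U_G)^2=1-\tfrac14E(U_F-U_G)^2.$$

Because $n\ge3m$, any two $m$-sets $F,F'$ are both disjoint from some third one. Hence, for all $F,F'$ and all events $\mathcal E$,

$$\|U_F-U_{F'}\|_2\le4\zeta^2,\qquad P_{F'}(\mathcal E)\le2P_F(\mathcal E)+32\zeta^4. \tag{4}$$

*Step 2: typical data sets.* For an admissible fold $F$ and a block $I$ of $F$, let

$$w_F=(E_F|D_F|^p)^{1/p},\qquad w_F^I=(E_I|D_F|^p)^{1/p},\qquad S_F=\sum_{I}|D_F^I|,$$

where the sum is over the blocks of $F$. We claim that

$$E_FS_F^p\le(4w_F)^p,\qquad(E_I|D_F^I|^r)^{1/r}\le4w_F/M. \tag{5}$$

Indeed, $S_F$ is the largest of the $2^{M+1}$ sums $\sum_I\pm D_F^I$. By (1), each of these has conditional $p$-norm at most $2w_F$. Adding their $p$th moments and using $M+1\le p$ proves the first bound. The sums over the $M$ full blocks are conditionally i.i.d., so for a full block $I$ the arithmetic-geometric mean inequality gives

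$$(E_I|D_F^I|^r)^M=E_F\prod_{J\text{ full}}|D_F^J|^{p/M}\le E_F(S_F/M)^p.$$

This proves the second bound for full blocks. Jensen's inequality extends it to the short block.

A tilde will denote the value of a quantity after the block $I$ is redrawn from $\mathcal D$, and $\tilde E$ will denote expectation over the redraw. Call a data set *typical* if the following hold for all admissible $F,F'$ and all blocks $I$ of $F$.

A. $D_F\ne0$ and $w_F\le2|D_F|$.

B. $S_F\le8|D_F|$.

C. $\delta\,(w_F^I)^p\le|D_F|^p$.

D. $\delta\,(w_F^I)^p\le\tilde E\big[\,|\tilde D_F|^p\,1\{0\le\tilde D_F/D_F\le1\}\big]$.

E. $|U_F-U_{F'}|\le\zeta|U_F|$.

F. $E_I(U_F-U_{F'})^2\le\zeta^2E_IU_F^2$.

We bound the $P_F$-probability that each condition fails. Where A, B or C fails, the density $|D_F|^p$ is at most $(w_F/2)^p$, $(S_F/8)^p$ or $\delta(w_F^I)^p$, respectively. Integrating gives the bounds $2^{-p}$, $2^{-p}$ and $\delta$. In the same way, (4) gives the bound $16\zeta^2$ for each of conditions E and F. For the latter we first average over $I$, on which the condition does not depend.

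For D, fix the examples outside $I$, and let $\rho$ be the conditional law of $D_F$ under $P_F$. The condition fails exactly when the closed interval between $0$ and $D_F$ has $\rho$-measure less than $\delta$. This has probability at most $\delta$ for each sign of $D_F$.

Since $2^{-p}=2^{-Mr}\le\delta$ and $16\zeta^2\le\delta$, each condition fails with $P_F$-probability at most $2\delta$. There are at most $M^{2q+2}$ conditions. Fix an admissible fold $F_0$. By (4),

$$P_{F_0}(\text{not typical})\le5\delta M^{2q+2}<e^{-\alpha_0r}. \tag{6}$$

*Step 3: $w_F^I$ nearly determines a small share.* Fix a typical data set. Write $t=D_F$ and $s=s_F^I$. We show that

$$1-s\le\frac{w_F^I}{|t|}\le\frac{e^{\alpha_2/M}}{1+s_+}. \tag{7}$$

The left inequality is Jensen's, since $E_ID_F=t(1-s)$. For $s\le0$ the right inequality follows from C.

Let $s>0$. Put $Y=\tilde D_F^I$, so that $\tilde D_F=t(1-s)+Y$. Whenever $0\le\tilde D_F/t\le1$,

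$$\frac{t+Y}t=\frac{\tilde D_F}t+s\ge(1+s)\frac{\tilde D_F}t.$$

So condition D gives

$$\delta^{1/p}(1+s)\,w_F^I\le(\tilde E|t+Y|^p)^{1/p}.$$

By B, some full block $J$ of $F$ has $|D_F^J|\le8|t|/M$. Replacing $Y$ by a redrawn sum over $J$ does not decrease the right side. The laws agree if $I$ is full, and Jensen's inequality applies if $I$ is short. By the triangle inequality and C, the right side is therefore at most

$$w_F^J+|D_F^J|\le(e^{\alpha_1/M}+8/M)|t|\le e^{(\alpha_1+8)/M}|t|.$$

Since $\delta^{-1/p}=e^{\alpha_1/M}$, this proves (7).

*Step 4: shares carry over between folds.* On a typical data set, let $I$ be a block of two admissible folds $F,F'$, with shares $s,s'$. We show that

$$s'\le s+2s_+s'_++M^{-2}. \tag{8}$$

Write $t,t'$ for $D_F,D_{F'}$ and $w,w'$ for $w_F^I,w_{F'}^I$. By conditions E and F, and because $2/p\le1$, both $t'/t$ and $w'/w$ lie in $[1-\zeta,1+\zeta]$. Note that $\zeta\le M^{-4}$. Put $\beta=2\alpha_2/M$. Using (7) for both folds,

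$$(1-s)(1+s'_+)\le e^{\alpha_2/M}\,\frac{1+\zeta}{1-\zeta}\le1+\beta.$$

Thus $s'\le s+s_+s'_++\beta$. This proves (8) unless $s'>s$ and $s_+s'_+<\beta$, which we now assume.

In this case $s_+^2<\beta$, so $(1-s)(1+s_+)\ge1-\beta$. Put $a=t(1-s)$ and $a'=t'(1-s')$. From $s_+^2<\beta$ and (7) we get $|t|/2\le|a|\le2|t|$ and

$$w^p\le\Big(\frac{e^{\beta/2}}{1-\beta}\Big)^p|a|^p\le e^{4\alpha_2r}|a|^p. \tag{9}$$

Redraw $I$, using the same new examples for both folds. Neither hypothesis changes, so $\tilde D_F=a+Y$ and $\tilde D_{F'}=a'+Y'$, where $Y$ and $Y'$ have mean zero. By (5) and A, their norms over the redraw satisfy

$$\|Y\|_r\le16|a|/M,\qquad\|Y'\|_r\le32|a|/M.$$

Let $\mathcal G$ be the event that

$$|Y|\le16e^4|a|/M\qquad\text{and}\qquad(\tilde U_F-\tilde U_{F'})^2\le\zeta w^p.$$

By Markov's inequality and condition F, it fails with probability at most $e^{-4r}+\zeta\le2M^{-4}$.

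On $\mathcal G$ we have $e^{-1000/M}|a|\le|\tilde D_F|\le2|a|$. Together with (9), this gives

$$(\tilde U_{F'}/\tilde U_F-1)^2\le\zeta\,e^{(4\alpha_2+1000)r}=e^{-6r}\le M^{-6}.$$

Hence $|\tilde D_F-\tilde D_{F'}|\le2|a|M^{-3}$ on $\mathcal G$. Because $Y-Y'$ has mean zero,

$$(a-a')\Pr[\mathcal G]=\tilde E\big[(\tilde D_F-\tilde D_{F'})1_{\mathcal G}\big]+\tilde E\big[(Y-Y')1_{\mathcal G^c}\big].$$

By Cauchy–Schwarz and $r\ge2$, the last term is at most $48\sqrt2\,|a|M^{-3}$ in absolute value. So $|a-a'|\le140|a|M^{-3}$, and

$$s'-s=\frac{a-a'}{t'}+\frac at\Big(1-\frac t{t'}\Big)=O(M^{-3}).$$

This proves (8).

*Step 5: small shares occur.* Fix a collection $\mathcal L$ of $q$ full blocks of $F_0$. Call a data set *light* if $D_{F_0}\ne0$ and each block of $\mathcal L$, as well as the short block, has share at most $1/(2M)$ in $F_0$. We show that

$$P_{F_0}(\text{light})\ge e^{-\alpha_0r}. \tag{10}$$

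Condition on the examples outside $F_0$, and suppose $w=w_{F_0}>0$. Let $R$ be the sum of $D_{F_0}^I$ over the $M-q$ full blocks of $F_0$ not in $\mathcal L$. By (1), its $p$-norm is at least $w(M-q)/(M+1)$. Hence

$$E_{F_0}\big[|R|^p\,1\{|R|\ge w/2\}\big]\ge\big(e^{-2(q+1)r}-2^{-p}\big)w^p\ge\tfrac12e^{-2(q+1)r}w^p.$$

Fix $R$ with $|R|\ge w/2$. For the other $q+1$ blocks, the variables $MD_{F_0}^I/R$ are independent with mean zero. By (5), their variances are at most $64$. By the inequalities of Cantelli and Chebyshev, each lies in $[-400,\,1/4]$ with probability at least $1/1025-1/2500>1/2000$. When all of them do,

$$D_{F_0}/R\ge1-400(q+1)/M\ge e^{-800(q+1)/M}\ge1/2,$$

and the data set is light. Consequently,

$$E_{F_0}\big[|D_{F_0}|^p\,1_{\text{light}}\big]\ge\tfrac12\,2000^{-(q+1)}e^{-802(q+1)r}w^p\ge e^{-\alpha_0r}w^p.$$

Taking expectations proves (10).

*Step 6: the exchange.* By (6) and (10), some data set is both typical and light. Fix it, and let $F_1$ be the admissible fold that omits $\mathcal L$. Applying (8) from $F_0$ to $F_1$ shows that the short block has share at most $0.6/M$ in $F_1$. So the full blocks of $F_1$ have total share at least $0.9$.

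Let $\mathcal T$ consist of the $q$ full blocks of $F_1$ with the largest shares, and let $u$ be their average share. Then $u\ge0.9/M$, and every other block of $F_1$, including the short one, has share at most $u$.

Let $F_2$ be the admissible fold that omits $\mathcal T$. It depends on the data, but typicality covers all admissible folds at once. Its blocks are those of $\mathcal L$ and those of $F_1$ outside $\mathcal T$. Apply (8) from $F_0$ to $F_2$ for the former, and from $F_1$ to $F_2$ for the latter. Summing and using B,

$$1=\sum_Is_{F_2}^I\le\frac q{2M}+(1-qu)+2u\sum_I|s_{F_2}^I|+\frac{M+1}{M^2}\le1-34u+\frac{27}M.$$

This gives $u<0.8/M$, a contradiction. ∎

## 4 WORST-CASE ANALYSIS

We now construct learners for which the margin is small. The first two are classifiers on a two-point space. One accounts for the behavior near $p=1$, and the other for moments of order well above the fold size.

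**Theorem 3** *For all $k\ge3$, $m\ge2$ and $p>1$,*

$$\gamma_p(k,m)\le1-e^{-(p-1)}\qquad\text{and}\qquad\gamma_p(k,m)\le3m\,e^{-p/m}.$$

**Proof.** Let $X=\{0,1\}$ and $f=0$. Both learners output $h(x)=x$ when a stated condition holds, and $h=0$ otherwise.

For the first bound, let $\Pr[x=1]=\eta$ with $\eta\to0$. The condition is that the training set contains exactly $k-1$ ones. Data sets with fewer than $k$ ones contribute $O(\eta^{k-1+p})$ to either moment, and those with more than $k$ contribute $O(\eta^{k+1})$. Both amounts are $o(\eta^k)$.

On a data set with exactly $k$ ones, $D_i$ is $1-m\eta$ if fold $i$ contains exactly one of them, and is zero otherwise. Let $\Phi$ be the fraction of such folds when the $k$ positions are chosen uniformly. The ratio of the moments tends to $E[\Phi^p]/E[\Phi]\ge(E\Phi)^{p-1}$. The first bound follows because

$$E\Phi=\prod_{i=1}^{k-1}\Big(1-\frac{m-1}{n-i}\Big)\ge\Big(1-\frac1k\Big)^{k-1}\ge\frac1e.$$

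For the second bound, let $\Pr[x=1]=1/4$. The condition is that every training example is a one. When it holds and the fold contains $j$ zeros, $D_1=3m/4-j$. On the data set of all ones, $D_K=3m/4$. Using only this data set in the numerator, the ratio of the moments is at least

$$\Bigg(\sum_{j=0}^m\binom mj3^j\Big|1-\frac{4j}{3m}\Big|^p\Bigg)^{-1}\ge(1+3e^{-p/m})^{-m}\ge1-3me^{-p/m}.$$

Here we used $|1-4y/3|\le e^{-y}$ for $0\le y\le1$. ∎

After Theorem 3, one might hope that sufficiently large folds give a constant margin for all $p\ge2$. They do not. The next learner makes the discrepancies of the folds agree exactly on the data sets that dominate the $p$th moment. It does so by adjusting its loss on a type of example that these data sets almost never contain.

**Theorem 4** *There is an absolute constant $C$ such that $\gamma_p(k,m)\le Cp^{-0.09}$ for all $k\ge3$, $m\ge2$ and $p\ge2$.*

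**Proof.** We may assume that $p$ is large. All asymptotic estimates below are uniform in $k$ and $m$. We first use an unbounded loss, and convert it at the end. Put

$$\nu=p^{0.51},\qquad z_0=0.3\ln p,\qquad\lambda=\frac{p/2-\nu z_0}{e^2-1},\qquad\mu=k\lambda e^2.$$

An example is a pair $(x',x'')$ of independent Poisson variables with means $\lambda/m$ and $\nu/m$, which count its *red* and *blue marks*. Let $N_i$ and $J_i$ be the numbers of red and blue marks in fold $i$. Define

$$T=\sum_iN_i,\qquad V=T-\mu+\frac p2,\qquad z_i=\frac{V-N_i+\lambda}\nu.$$

The number $z_i$ depends only on $T-N_i$, the number of red marks in the training set. Say that fold $i$ is *active* if its training set has no blue marks and $|z_i-z_0|\le3$. In that case the learner chooses the mean-zero loss

$$g(x',x'')=(x'-\lambda/m)-z_i(x''-\nu/m).$$

Otherwise it chooses $g=0$. On an active fold,

$$D_i=(N_i-\lambda)-z_i(J_i-\nu)=V-z_iJ_i.$$

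We compare both moments with $e^{-k\nu}Z$, where $Z=E[V_+^p]$.

*Two estimates for $V$.* Let $\phi(v)=v_+^pe^{-2v}$, and let $Q$ be the Poisson mass function with mean $\mu$. For a constant $\kappa$ not depending on $j$,

$$\Pr[T=j]=\kappa\,Q(j)\,e^{-2(j-\mu+p/2)}.$$

Since $\mu\ge p$, Stirling's formula gives $Q(j)=O(\mu^{-1/2})$ for all $j$, and $Q(j)=\Omega(\mu^{-1/2})$ for $|j-\mu|\le\sqrt p$. The ratio

$$\phi(p/2+y)/\phi(p/2)=(1+2y/p)_+^p\,e^{-2y}$$

is $\Omega(1)$ for $|y|\le\sqrt p$, and is at most $\exp(-\Omega(\min(y^2/p,|y|)))$ for all $y$. Thus $Z=\Theta\big(\kappa\sqrt{p/\mu}\,\phi(p/2)\big)$, and the sum of $\phi$ over any translate of the integers is $O(\sqrt p\,\phi(p/2))$. It follows that, uniformly in $y\ge0$,

$$E[(V-y)_+^p]=O(e^{-2y})\,Z,\qquad E\big[V_+^p\,1\{|T-\mu|>\nu\}\big]\le e^{-\Omega(p^{0.02})}Z. \tag{11}$$

*The k-fold moment.* Condition on a value of $T$ with $|T-\mu|\le\nu$. Each $N_i$ is then binomial, with mean within $\nu$ of $\lambda e^2=\Theta(p)$. By the Chernoff bound, $|N_i-\lambda e^2|\le2\nu$ except with probability $e^{-\Omega(p^{0.02})}$. In that case $|z_i-z_0|\le3$, because

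$$\nu(z_i-z_0)=(T-\mu)-(N_i-\lambda e^2).$$

Independently, with probability $e^{-k\nu}$, there are no blue marks at all. Then $D_K$ is $V$ times the fraction of active folds. Applying Jensen's inequality to this fraction given $T$, and then (11), we obtain

$$E|D_K|^p\ge e^{-k\nu}Z\big(1-e^{-\Omega(p^{0.02})}\big). \tag{12}$$

*The positive part of the hold-out moment.* An active fold has $z_1\ge z_0-3>0$. Summing over the values of $J_1$, and using (11) and $\nu e^{-2z_0}=p^{-0.09}$,

$$E[(D_1)_+^p]\le e^{-k\nu}\sum_{j\ge0}\frac{\nu^j}{j!}E\big[(V-(z_0-3)j)_+^p\big]\le e^{-k\nu}Z\big(1+O(p^{-0.09})\big). \tag{13}$$

*The negative part.* Let $\theta=1.6$ and $\pi=\Pr[|z_1-z_0|\le3]$. Given a training set that makes fold 1 active,

$$\ln E\,e^{-\theta D_1}=\lambda(e^{-\theta}-1+\theta)+\nu(e^{\theta z_1}-1-\theta z_1)\le0.063p+O(p^{0.99}).$$

For all real $y$ we have $y_-^p\le(p/e\theta)^pe^{-\theta y}$. Also $\ln(2/e\theta)<-0.776$. Hence

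$$E[(D_1)_-^p]\le e^{-(k-1)\nu}\,\pi\,(p/2)^pe^{-0.71p}.$$

On the other hand, $V=N_1-\lambda+\nu z_1$, and $N_1$ is independent of $z_1$. Restricting to $|z_1-z_0|\le3$ and $N_1=\lceil\lambda e^2\rceil$, Stirling's formula gives

$$Z\ge\pi\,\big(\lambda(e^2-1)\big)^p\,e^{-\lambda(e^2+1)-o(p)}\ge\pi\,(p/2)^pe^{-0.66p}.$$

So the negative part is at most $e^{-k\nu}Z\,e^{\nu-0.05p}$. With (12) and (13), this shows that

$$E|D_K|^p\ge\big(1-O(p^{-0.09})\big)E|D_1|^p.$$

*Conversion to the model.* View $g$ as a function of the test example and the training examples. It lies in $L^p$. Cap the counts of every example at $L$, and let $g_L$ be the conditional expectation of $g$ given the capped examples. Then $g_L$ is symmetric in the training examples and has mean zero in the test example. By martingale convergence, $g_L\to g$ in $L^p$ as $L\to\infty$, so the ratio of the moments converges too. The capped instance space is finite. Taking $f=0$ and $h=1/2+\eta g_L$, with $\eta>0$ small, gives hypotheses with values in $[0,1]$ and the same ratio as $g_L$. ∎

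Together, these bounds determine the margin up to a constant factor in the exponent.

**Theorem 5** *There are absolute constants $0<c<C$ such that, for all $k\ge3$, $m\ge2$ and $p>1$,*

$$\left(\frac{p-1}{p^2}\,e^{-p/m}\right)^C\le\gamma_p(k,m)\le\left(\frac{p-1}{p^2}\,e^{-p/m}\right)^c.$$

**Proof.** Write $\gamma=\gamma_p(k,m)$ and $\Lambda=\ln\frac{p^2}{p-1}+\frac pm$. We must show that $\ln(1/\gamma)=\Theta(\Lambda)$.

The number $\Lambda$ is at least each of $\ln4$, $\ln\frac1{p-1}$ and $\ln p+p/m$. The lower bound on $\gamma$ therefore follows from Theorem 1 for $p\le2$, and from Theorem 2 for $p\ge2$.

For the upper bound, first let $p\le3/2$. Then $\Lambda\le4\ln\frac1{p-1}$, and Theorem 3 gives $\gamma\le p-1\le e^{-\Lambda/4}$.

Next, $\gamma\le3pe^{-p/m}$ always holds. This follows from Theorem 3 if $m\le p$, and is trivial otherwise. For $p\ge2$, Theorem 4 then gives

$$\gamma=\gamma^{0.95}\gamma^{0.05}=O\big(p^{-0.035}e^{-0.05p/m}\big).$$

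This is at most $e^{-0.03\Lambda}$ once $p$ exceeds an absolute constant $p_0$.

Finally, for $3/2\le p\le p_0$, the number $\Lambda$ is bounded, and $\gamma\le1-e^{-(p_0-1)}$ by Theorem 3. ∎

## 5 RELATED WORK, FUTURE WORK, AND CONCLUSIONS

Our starting point is Theorem 2 of Blum, Kalai and Langford [3]. Its proof exchanges examples between two folds, observes that a third fold cannot detect the exchange, and concludes that equality would force the centered loss to be independent of the training set. That idea underlies our Theorems 1 and 2. The new difficulty is that near-equality gives information only about the data sets that dominate the $p$th moment, while the centering of the loss refers to $\mathcal D$. Steps 3 and 4 connect the two.

The closest quantitative results are Corollary 3 of Pintelas [10] and Theorem 1 of Du, Liu, Li and Guo [5]. They use the Hoeffding decomposition to find the exact worst case for $p=2$. In our normalization, the worst ratio for large folds is

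$$\frac1k\Big(1+(k-1)\big(1-\tfrac1{k-1}\big)^{k-2}\Big),$$

which tends to $1/e$ as $k$ grows. At $p=2$ this is much sharper than our bounds. The first learner of Theorem 3 is a rare-event version of their extremal learners, which also respond to folds containing exactly one member of a group of examples. Theorems 3 and 4 show that their constant does not extend to all higher moments. We know of no earlier published bound on the margin that is uniform over learners for $p\ne2$, beyond $\gamma_p\ge0$.

Nachum, Urbanke and Weinberger [9] give learners whose mean squared error has the hold-out order $k/n$. Du et al. [5] also show that, for large folds and small significance levels, the tail probabilities of cross-validation can have the same exponent as those of a single fold. Theorem 4 concerns a finer scale, since it shows that the ratio of the moments themselves can tend to one. Much larger gains are available for stable learners, as studied by Kale, Kumar and Vassilvitskii [6], Kumar et al. [7] and Bayle et al. [2]. Among our tools, $\psi$ is the Mazur map, used by Matoušek [8] to pass between $L^2$ and $L^p$ Poincaré inequalities. The changes of measure are standard in large deviation theory.

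Several questions remain. The exponents in Theorem 5 are far apart, and the constant in Theorem 2 is too large for numerical use. It would be useful to know the exact margin at $p=4$, and the exact power of $p$ for large folds. Theorem 4 uses hypotheses with values in $[0,1]$, as the model of [3] allows. We do not know whether $\{0,1\}$-valued classifiers have a constant margin throughout $2\le p\le n/k$.

To summarize, for every $p>1$ and $2<k<n$, k-fold cross-validation reduces the $p$th moment of the hold-out discrepancy by a factor that does not depend on the learner or the distribution. The guaranteed fractional reduction lies between two fixed powers of $(p-1)p^{-2}e^{-pk/n}$.
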